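# Selecting Sources by Conditional Wasserstein Distance Takes $\varepsilon^{-d+o(1)}$ Active Labels in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Sources with different label distributions can be weighted by their class-conditional Wasserstein distance to the target. With $k$ classes and features in $[0,1]^d$, $d\ge3$, this criterion can be minimized to additive accuracy $\varepsilon$ from $O(k\varepsilon^{-d})$ random target labels. We prove that this is essentially optimal even for a much stronger learner, which knows the sources, the target feature marginal and the target label distribution, and adaptively chooses the points to label. For fixed $d\ge3$ and $2\le k\le\mathrm{poly}(1/\varepsilon)$, it still needs $k\varepsilon^{-d+o(1)}$ labels to choose between two sources under a worst-case marginal. The proof hides one bit in a Euclidean transport problem so that it is visible in the optimal cost but hidden from an almost linear number of label queries.

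## 1. Introduction

A multi-source domain adaptation (DA) method must decide how much to trust each source. Comparing feature marginals is not enough, since two sources can share the marginal of the target and label it differently. Shui et al. (2021) therefore compare class-conditional distributions in Wasserstein distance. Their Theorem 1 bounds the target risk through this quantity, and their algorithm WADN weights the sources by it.

The price is paid in target labels. Their bound contains the error of the empirical class conditionals, which decays like $(k/q)^{1/d}$ with $q$ labels. There are several reasons to hope for better. Ranking two sources may be easier than estimating the target. Unlabeled target data are plentiful, and Lemma 1 of Shui et al. asserts that they determine the criterion once the label ratios are known. A learner may also choose which points to label. If the Wasserstein distance is replaced by total variation, $O(\varepsilon^{-2})$ labels from a known pool do suffice to compare two sources.

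We show that, for the Wasserstein criterion, these advantages together do not improve the worst-case exponent.

**Tight Label Complexity.** For fixed $d\ge3$ and $2\le k\le\mathrm{poly}(1/\varepsilon)$, finding $\varepsilon$-optimal source weights takes $k\varepsilon^{-d+o(1)}$ active label queries in the worst case. The passive plug-in rule is thus optimal up to a subpolynomial factor.

**Perfect Marginal Alignment.** In the hard instances, both sources have exactly the feature marginal and the label distribution of the target. The learner must nevertheless label $|P|^{1-o(1)}$ points of the target pool $P$.

## 2. Related Work

**Target-Shifted DA.** Redko et al. (2019) aggregate sources with common class conditionals, and Tachet des Combes et al. (2020) assume that the conditionals agree in a representation. We study the criterion of Shui et al. (2021), which allows them to differ. Selection up to a constant factor is a different problem. For total variation, the optimal domain-independent factors are known (Yatracos, 1985; Bousquet et al., 2019; Aamand et al., 2026).

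**Estimating Wasserstein Distances.** The closest statistical result is the lower bound $(q\log q)^{-1/d}$ of Niles-Weed and Rigollet (2022) for $q$ i.i.d. samples; see also Liang (2019). It rests on the difficulty of estimating total variation, which disappears once probabilities can be queried (Canonne and Rubinfeld, 2014). Driemel et al. (2025) prove a bound of order $\varepsilon^{-d/(d+1)}$ for range-counting queries. Azarmehr et al. (2025) treat queries to an unknown metric, whereas our geometry is Euclidean and known. We know of no earlier lower bound with exponent $d$ for adaptive label or probability queries.

**Query Lower Bounds for Matching.** Our construction borrows several ideas.

- Hiding one special edge among many goes back to Parnas and Ron (2007).
- Behnezhad et al. (2023) iterate this and add "delusive" vertices, which inspired our decoy gates.
- Behnezhad et al. (2024) use recursion to handle algorithms that discover cycles.
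- Goldreich and Ron (2002) use the fact that random parities reveal nothing until a cycle closes.

We also use the routing scheme of Valiant and Brebner (1981), the closure problems of Picard (1976), and a direct-product argument as in Nisan et al. (1999). What we add is an encoding into the weights of a *known* graph with only subpolynomial losses, and an embedding that fills $[0,1]^d$ at almost full density.

## 3. Problem Setup and Theoretical Insights

A domain is a distribution on $[0,1]^d\times[k]$. Each source $\mathcal S_1,\dots,\mathcal S_T$ gives positive mass to every class present in the target $\mathcal T$. With $W_1$ the Wasserstein distance for the Euclidean cost, the *score* of a source is
$$\mathrm{CW}(\mathcal S,\mathcal T)=\mathbb E_{y\sim\mathcal T(y)}\,W_1\big(\mathcal S(x|y),\mathcal T(x|y)\big).$$
A probability vector $\lambda$ is *$\varepsilon$-optimal* if
$$\sum_t\lambda[t]\,\mathrm{CW}(\mathcal S_t,\mathcal T)\le\min_t\mathrm{CW}(\mathcal S_t,\mathcal T)+\varepsilon .$$

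In the lower bound, the target is uniform on a finite labeled pool $P$. An *active learner* knows $P$, the sources and $\mathcal T(y)$. It may randomize and compute without limit, and it queries labels of points of $P$ adaptively.

**Theorem 1.** *Fix $d\ge3$ and $A>0$. There is a constant $C$ such that the following holds for all sufficiently small $\varepsilon$ and all $2\le k\le\varepsilon^{-A}$. Put*
$$E=\exp\!\Big(C\big(\log\tfrac1\varepsilon\big)^{2/3}\big(\log\log\tfrac1\varepsilon\big)^2\Big).$$
*There are a pool of at most $k\varepsilon^{-d}E$ distinct points, two sources and a family of labelings such that:*

1. *Under every labeling in the family, $\mathcal S_1(x)=\mathcal S_2(x)=\mathcal T(x)$ and $\mathcal S_1(y)=\mathcal S_2(y)=\mathcal T(y)$.*
2. *An active learner that returns an $\varepsilon$-optimal $\lambda$ with probability at least $2/3$ under each of these labelings makes at least $k\varepsilon^{-d}/E$ queries in the worst case. The same holds for estimating both scores within $\varepsilon$.*

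The matching upper bound is standard.

**Theorem 2.** *Let $d\ge3$, and let $\hat{\mathcal T}$ be the empirical distribution of $q\ge k$ i.i.d. labeled samples from any target. Then*
$$\mathbb E\sup_{\mathcal S}\big|\mathrm{CW}(\mathcal S,\mathcal T)-\mathrm{CW}(\mathcal S,\hat{\mathcal T})\big|\le C_d\,(k/q)^{1/d}.$$

**Discussions.** (1) Term (III) in Theorem 1 of Shui et al. is a multiple of the $\lambda$-weighted plug-in score. Our theorems show that no other estimator of the score has a better worst-case exponent, whatever use it makes of unlabeled data and adaptivity. The score does not depend on the source label proportions, so part 2 persists under any positive reweighting of the source classes.

(2) Lemma 1 of Shui et al. equates the weighted score with a critic objective between reweighted marginals. On our instances that objective is zero for both sources, while the scores differ. The proof of that lemma exchanges a sum over classes with a supremum, and gives only an inequality. Two points with swapped labels already show this. Theorem 1 gives the label cost of any repair that recovers the score in general.

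(3) With total variation in place of $W_1$, the score is the pool average of $\big(1-|P|\,\mathcal T(y_p)\,\mathcal S(p|y_p)\big)_+$, where $y_p$ is the label of $p$. Then $O(\varepsilon^{-2}\log T)$ labels suffice. The hardness in Theorem 1 is therefore caused by transport.

(4) For $k=2$, our scores equal $W_1(\mathcal S_t(x|1),\mathcal T(x|1))$. A probability query to $\mathcal T(x|1)$ costs one label, and a sample costs two in expectation. Hence estimating a single Wasserstein distance from samples *and* probability queries also takes $\varepsilon^{-d+o(1)}$ queries for $d\ge3$.

(5) The hard marginal is strongly clustered. We make no claim about marginals of bounded density, about constant-factor selection, or about the number of labels needed to train a classifier.

## 4. Hard Instance for Two Classes

Let $H$ be a large integer, and set
$$n=2^{H^2},\qquad B=H^4,\qquad q_0=\lfloor n/(12B)\rfloor .$$

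### 4.1. Hiding One Bit

An *encoding* turns a message $z$ into a random string $\omega$. A *reader* is a randomized procedure that queries coordinates of $\omega$ adaptively. A *simulator* answers the queries online with exactly the correct law, using only query access to $z$. We call the simulator's own queries *reads*. Guarantees for a simulator hold for every message and every reader within the stated budget.

A *circuit* is a directed graph with output vertices $o_1,\dots,o_m$ and an objective $J_\omega(f)$. The objective is a sum of *constant terms* $\pm f(a)$ and *variable terms* $\pm\omega_jf(a)$, where $a$ is a vertex. A function $f$ from the vertices to $[0,1]$ is *admissible* if $f(a)\le f(b)$ for every arc $a\to b$. The circuit *decodes* $z\in\mathbb Z^m$ from $\omega$ if, for some number $c$,
$$\max\{J_\omega(f): f\text{ admissible},\ f(o_i)=\varphi_i\ \forall i\}=c+\langle z,\varphi\rangle\qquad\text{for all }\varphi\in[0,1]^m.$$
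Its *size* is the total number of vertices, arcs and terms. Its *fan-out* is the largest number of terms containing the same $\omega_j$.

**Lemma 1.** *There are an integer $M$ with $n\le M\le n2^{O(H\log^2H)}$, an encoding of a bit $\beta$, and a one-output circuit of size at most $M$ in which each coordinate occurs in exactly one term, such that:*

- *(a) The circuit decodes $n\beta$, except with probability $2^{-B}$.*
- *(b) Against $q_0$ queries, a simulator reads $\beta$ with probability at most $2^{-B}$.*

The size $M$, the signal $n$ and the budget $q_0$ agree up to a factor $n^{o(1)}$. This lets us nest the construction across scales with little loss.

### 4.2. Embedding in the Cube

For a signed measure $\nu$ of total mass zero, let $\|\nu\|=\sup\int F\,d\nu$ over 1-Lipschitz functions $F$. By Kantorovich–Rubinstein duality, $W_1(\mu,\mu')=\|\mu-\mu'\|$.

**Lemma 2.** *Let $d\ge3$. There are a finite set $Z\subset[0,1]^d$, signed measures $\nu_0$ (integer-valued) and $e$ of total mass zero on $Z$, pairs of distinct points $p_j,p_j'\in Z$ for $j\le I$, and an encoding $\beta\mapsto\omega\in\{0,1\}^I$, with the following properties. Write $\nu_\omega=\nu_0+\sum_j\omega_j(\delta_{p_j}-\delta_{p'_j})$.*

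- *(a) $|Z|+I+|\nu_0|(Z)+|e|(Z)\le2^{H^3+O(H^2\log^2H)}$.*
- *(b) For a fixed number $v\ge2^{-H^3/d-O(H^2\log^2H)}$, except with probability $M^H2^{-B}$,*
$$\|\nu_\omega\|-\|\nu_\omega-e\|=(\beta-\tfrac12)\,v\,n^H .$$
- *(c) Against $q_0^H$ queries, a simulator reads $\beta$ with probability at most $M^H2^{-B}$.*

### 4.3. The Domains

Call the two classes $0$ and $1$. For $p\in Z$, let $I_p$ count the indices $j$ with $p\in\{p_j,p_j'\}$. Place $2N_p$ pool points at $p$, where
$$N_p=|\nu_0(p)|+\lceil|e(p)|\rceil+I_p,\qquad N=2\sum_pN_p .$$
For each $j$, one point at $p_j$ has label $\omega_j$ and one point at $p'_j$ has label $1-\omega_j$. The other labels are fixed so that exactly $N_p+\nu_\omega(p)$ points at $p$ have label 1. This is possible because $N_p\ge|\nu_0(p)|+I_p$. The sources are
$$\mathcal S_1(p,y)=\frac{N_p}N,\qquad \mathcal S_2(p,y)=\frac{N_p+(2y-1)e(p)}N .$$

All three domains have the same marginal and balanced classes. The two scores are $2\|\nu_\omega\|/N$ and $2\|\nu_\omega-e\|/N$. On the event of Lemma 2(b),
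$$\mathrm{CW}(\mathcal S_1,\mathcal T)-\mathrm{CW}(\mathcal S_2,\mathcal T)=(2\beta-1)\gamma,\qquad \gamma=\frac{vn^H}{N}\ge2^{-H^3/d-C_0H^2\log^2H},\tag{1}$$
where $C_0$ depends only on $d$.

## 5. Extension to Many Classes

Use $r=\lfloor k/2\rfloor$ pairs of classes, and draw independent encodings $\omega^1,\dots,\omega^r$ of the same bit $\beta$. Replace each point of the binary pool by a *bunch* of $r$ points. Independently in each bunch, assign the points to the $r$ pairs by a uniformly random bijection. The point assigned to pair $i$ gets label $(i,y)$, where $y$ is its binary label under $\omega^i$.

Set $\mathcal S_t(p,(i,y))=\mathcal S_t(p,y)/r$, divided evenly among the pool points at $p$. Each score is now an average of $r$ binary scores, so (1) holds whenever all $r$ encodings satisfy Lemma 2(b).

Finally, make the pool points distinct by moving each one, with its source mass, by at most $\gamma/10$ within the cube. Each score changes by at most $\gamma/5$. The difference in (1) keeps its sign and has absolute value at least $3\gamma/5$.

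## 6. Conclusion

For fixed $d\ge3$ and polynomially many classes, selecting sources by conditional Wasserstein distance to additive accuracy $\varepsilon$ costs $k\varepsilon^{-d+o(1)}$ labels in the worst case, whether the labels are random or actively chosen. A polynomial improvement requires further assumptions or a weaker goal. We leave open the active exponent for marginals of bounded density.

## A. Proof of Theorem 1

Take the largest $H$ with $2^{-H^3/d-C_0H^2\log^2H}\ge4\varepsilon$. Then
$$d\log_2\tfrac1\varepsilon-O(H^2\log^2H)\le H^3\le d\log_2\tfrac1\varepsilon .$$
For a suitable $C$, this gives $rN\le k\varepsilon^{-d}E$ and $rq_0^H/24\ge k\varepsilon^{-d}/E$. Use the instance of Section 5, for which part 1 holds by construction.

Let $\beta$ be uniform. Since $rM^H\le2^{O(H^3)}$ and $B=H^4$, all $r$ encodings satisfy Lemma 2(b) with probability $1-o(1)$. The scores then differ by at least $3\gamma/5>2\varepsilon$. An $\varepsilon$-optimal $\lambda$ puts more than half its weight on the better source, and so reveals $\beta$. Estimates of both scores within $\varepsilon$ reveal it too.

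Suppose the learner makes $q\le rq_0^H/24$ queries, and fix a pair $i$. Call a query *early* if fewer than $r/2$ labels of its bunch are already known.

- An early query hits pair $i$ with conditional probability at most $2/r$. The number of early hits is thus dominated by a binomial variable of mean at most $q_0^H/12$. By Chernoff's bound, it exceeds $q_0^H/2$ with probability at most $2^{-q_0^H/2}$.
- The other queries lie in at most $2q/r\le q_0^H/12$ bunches, and each bunch has one point of pair $i$.

So with probability $1-o(1)$, every pair is hit at most $q_0^H$ times. Each hit needs at most one coordinate of $\omega^i$. Supply these coordinates by $r$ independent copies of the simulator of Lemma 2(c). The probability that any copy reads $\beta$ is $o(1)$, and until then the interaction does not depend on $\beta$.

The learner therefore succeeds with probability at most $1/2+o(1)$. For some fixed labeling, it succeeds with probability less than $2/3$. ∎

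## B. Proof of Theorem 2

We use the bound $\mathbb E\,W_1(\mu,\hat\mu_m)\le C_dm^{-1/d}$ for the empirical measure of $m$ samples from any $\mu$ on $[0,1]^d$, $d\ge3$ (Fournier and Guillin, 2015). Let $q_y$ count the samples of class $y$. By the triangle inequality, the supremum in the theorem is at most
$$\sum_{y:\,q_y>0}\frac{q_y}q\,W_1\big(\mathcal T(x|y),\hat{\mathcal T}(x|y)\big)+\sqrt d\,\sum_y\Big|\mathcal T(y)-\frac{q_y}q\Big| .$$
Given the counts, the first term has mean at most $C_d\,q^{-1}\sum_yq_y^{1-1/d}\le C_d(k/q)^{1/d}$. The second has mean at most $\sqrt{dk/q}\le\sqrt d\,(k/q)^{1/d}$. ∎

## C. Proof of Lemma 1

**Proof idea.** Put $\Delta=2^H$. We build a *layer* that multiplies the fan-out by only $O(B)$. It divides a reader's budget on one part of the string by $\sqrt\Delta$, down to the birthday level $q^2/n$. Stacking $2H$ layers squares the ratio $q/n$. Repeating this $O(\log H)$ times leaves no reads at all.

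When one encoding is applied to the output of another, we stack their simulators. A reader combined with the outer simulator is a reader for the inner encoding. We stop it before it exceeds its budget, so failure probabilities add.

### C.1. Two Tools for Circuits

The *mirror* of a circuit reverses all arcs and negates all terms. Replacing $f$ by $1-f$ shows that the mirror decodes $-z$ whenever the original decodes $z$.

**Lemma 3.** *Let a circuit $\mathsf C$ of fan-out $\phi$ decode $z$ from $(y,w)$, and let $\mathsf C'$ decode $y$ from $\omega$. Then a circuit made from $\mathsf C$ and $2\phi$ copies of $\mathsf C'$ or its mirror decodes $z$ from $(\omega,w)$. This circuit depends only on $\mathsf C$ and $\mathsf C'$.*

*Proof.* Take $\phi$ copies of $\mathsf C'$ and $\phi$ copies of its mirror. Delete each term $\pm y_jf(a)$ of $\mathsf C$, and identify $a$ with a so far unused $j$-th output of a copy of the matching sign. Maximizing over the remaining vertices of the copies restores the deleted terms, up to a constant. ∎

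A *network* is a directed multigraph with a source, which has no incoming arcs, and sinks $o_1,\dots,o_m$, which have no outgoing arcs. Each arc carries a literal $1$, $\omega_j$ or $1-\omega_j$. An arc is *open* if its literal equals 1. It is *live* if, in addition, its tail is reachable from the source by open arcs.

**Lemma 4.** *Every network has a circuit of proportional size with the following property. If the live arcs into the sinks are the last arcs of arc-disjoint open paths from the source, then the circuit decodes $(k_1,\dots,k_m)$, where $k_i$ counts the live arcs into $o_i$. Each literal contributes at most two variable terms.*

*Proof.* Treat $f(\text{source})$ as the constant 1. For an arc $a\to b$ with literal $\chi$, introduce a new vertex $u$, the constraints $f(u)\le f(a)$ and $f(u)\le f(b)$, and the terms $\chi\cdot(f(u)-f(a))$. There are no other constraints. After maximizing over the new vertices, the objective is, up to a constant,
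$$-\sum_{a\to b\text{ open}}(f(a)-f(b))_+ .$$
Summing along the disjoint paths bounds this by $-\sum_ik_i(1-\varphi_i)$. Equality holds when $f$ is 1 on reachable non-sinks and 0 on the other non-sinks. ∎

### C.2. Writing a Bijection into a Known Graph

**Lemma 5.** *Let $\Pi$ be a bijection between two fixed subsets of $\{0,1\}^\ell$. There are a fixed directed graph of size $O(\ell2^\ell B^2)$, with designated entries and exits, and an encoding of $\Pi$ by one bit per arc, such that:*

- *(a) Except with probability $(2\ell+1)2^\ell/B!$, the open arcs form vertex-disjoint paths, one from each entry $i$ to the exit $\Pi(i)$.*
- *(b) A simulator answers $q$ queries with at most $12q$ expected reads of $\Pi$ or $\Pi^{-1}$.*

*Proof.* Give each *packet* $i$ an independent uniform word $r_i\in\{0,1\}^\ell$. At time $j=0,\dots,2\ell$, the packet visits the *station* $(j,u)$, where $u$ consists of letters $j+1,\dots,j+\ell$ of the word $i\,r_i\,\Pi(i)$.

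Each station has $B$ vertices, called slots, which its visitors fill in order of their indices. Every slot has an arc to every slot of the two possible next stations. An arc is open if one packet occupies both its ends. The entries and exits are the first slots at times $0$ and $2\ell$.

The load of a station is a sum of independent indicators with mean at most 1. It exceeds $B$ with probability at most $1/B!$, which proves (a).

An arc is determined by the visitor lists of two stations. For (b), it suffices to produce lists with six reads each on average.

For each station there are a set $K$ of *keys* and a set $R$ of words of density $\pi$, with $|K|\pi\le1$. A packet visits exactly when its key is in $K$ and $r_i\in R$. The key is $i$ if $j\le\ell$, and $\Pi(i)$ otherwise. After listing a station, we say that $R$ is *excluded* for every key in $K$.

The simulator keeps a set of *exposed* packets, for which it knows $i$, $r_i$ and $\Pi(i)$. All packets listed so far are exposed. Given $\Pi$, the lists and the exposed data, the remaining $r_i$ are independent. Each is uniform outside the words excluded for its two keys. We maintain that each key of an unexposed packet has excluded density at most $1/4$. Such a packet then visits a new station with conditional probability $\pi'\le\min(1,2\pi)$.

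To list the station, select each unexposed key in $K$ with probability $\min(1,2\pi)$. For a selected key, read the packet's other key and compute $\pi'$. With probability $\pi'/\min(1,2\pi)$, declare the packet a visitor and expose it, drawing $r_i$ from the corresponding conditional law. Add the previously exposed visitors. This gives the exact law with at most two expected reads.

Afterwards, expose every packet that has a key of excluded density above $1/4$, again drawing $r_i$ from its conditional law. Each list adds at most 1 to the sum of excluded densities over all keys. This step therefore costs at most four reads per list on average. ∎

### C.3. One Layer

**Lemma 6.** *Let $n\le m\le n^2$. There is an encoding of $z\in\{0,1\}^m$ by a string $(\sigma,w)$ of length $m2^{O(H)}$, with $\sigma\in\{0,1\}^{2m}$, such that:*

- *(a) A circuit of size $m2^{O(H)}$ and fan-out at most $4B$ decodes $z$, except with probability $2^{-2B}$.*
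- *(b) Let $a\le q\le q_0$. Against at most $a$ queries to $\sigma$ and $q$ queries to $w$, a simulator makes at most $\Delta^{-1/2}\max(a,q^2/n)$ reads, except with probability $2/B$.*

*Proof.* **Encoding.** Take $2m$ *sites*, and a pair of *gates* for each $i\in[m]$. Every site and gate has $\Delta$ ports. Make the following independent uniform choices:

- a bijection between site ports and gate ports, whose pairs we call edges;
- a bit $\sigma_u$ for every site or gate $u$;
- in each pair, one *real* gate, the other being a *decoy*;
- one *marked* port of each real gate.

At the real gate $g$ of pair $i$, the marked port has color $\sigma_g\oplus z_i$ and the other ports have color $\sigma_g$. Ports of decoys get independent uniform colors in $\{0,1\}$. The *sign* of an edge is the color of its gate port plus the bit of its site, modulo 2.

For an edge of sign $s$ and each $b\in\{0,1\}$, let $\Pi$ send (site port, $b$) to (gate port, $b\oplus s$). The string $\sigma$ consists of the site bits. The string $w$ encodes $\Pi$ by Lemma 5, with $\ell=\lceil\log_2(4m\Delta)\rceil$.

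**Decoding.** Build a network around the graph of Lemma 5. For each site $u$ and bit $b$, join the source to a vertex $(u,b)$ by $B$ parallel arcs, open when $\sigma_u=b$. The remaining new arcs are always open:

- $(u,b)$ is joined to the entries (port of $u$, $b$);
- the exits (port of $g$, $b$) are joined to a vertex $(g,b)$;
- $(g,b)$ is joined to the sink $o_i$ of its pair.

If the routing succeeds, $(g,b)$ is reachable exactly when $g$ has a port of color $b$. A real gate has $1+z_i$ colors. Except with probability $m2^{1-\Delta}$, every decoy has two. Then $k_i=3+z_i$.

For the disjoint paths, choose the first port of each color at each gate. At most $4m$ of the $2m\Delta$ gate ports are chosen, independently of the edges. A given site receives at least $B$ of them with probability at most $\binom\Delta B(2/\Delta)^B\le2^B/B!$. If no site does, the source arcs suffice for arc-disjoint paths.

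Apply Lemma 4 and add three terms $-f(o_i)$ for each $i$. For large $H$, the three failure probabilities sum to at most $2^{-2B}$. This proves (a).

**Simulation.** First consider a reader making at most $a$ queries to $\sigma$ and at most $Q$ queries to $\Pi^{\pm1}$, where $a\le Q\le n$. Add a root vertex with bit 0, and regard $\sigma_u$ as the sign of an edge from the site $u$ to the root. Every query now asks for one edge and its sign.

Let $G$ be the multigraph of queried edges, and let $G^\circ$ be $G$ without the decoys. In $G^\circ$, the sign of an edge is the sum of the bits at its ends, plus $z_i$ if it is the marked edge of pair $i$.

The simulator draws the edges, decoys and marks in advance. Given these and the earlier signs, the sign of a new edge has the following law.

- At a decoy, it is uniform.
- If the edge joins two components of $G^\circ$, it is uniform. Indeed, one of the components avoids the root, and flipping all its bits changes only the new sign.
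- If the edge closes a cycle of $G^\circ$, it is determined by the earlier signs and the bits $z_i$ of the marked edges on that cycle.

So the simulator reads $z_i$ only when the marked edge of pair $i$ first lies on a cycle of $G^\circ$.

**Counting the reads.** Let $c$ be the final cycle rank of $G$, that is, edges minus vertices plus components. A query to $\sigma$ raises the rank by at most one. A query to $\Pi^{\pm1}$ raises it only if the newly revealed port belongs to a vertex already in $G$. There are at most $2Q\Delta$ such ports among at least $m\Delta$ unmatched ones. Hence
$$\mathbb E\,c\le a+2Q^2/n .$$

For the analysis, reveal decoys and marks only when needed. Let $G'$ be $G$ without the decoys revealed so far. After each new edge, and before its sign is drawn, do the following.

1. While a gate of an untested pair lies on a cycle of $G'$, *test* that pair by revealing its decoy.
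2. *Inspect* each uninspected gate edge on a cycle of $G'$ by revealing whether it is marked.

After step 1, the cycles of $G'$ are exactly those of $G^\circ$. The interaction therefore depends on decoys and marks only through tests and inspections.

With conditional probability $1/2$, a test finds that the gate on the cycle is the decoy, which lowers the cycle rank of $G'$. That rank rises at most $c$ times, by one each time. So the number $N_{\rm test}$ of tests satisfies $\mathbb E N_{\rm test}\le2\,\mathbb Ec$.

All inspected edges lie in the union $U$ of the cycles of the final $G^\circ$. Suppose that $U$ has $e_U>0$ edges. It has cycle rank at most $c$, at most $N_{\rm test}$ gates, and at most one root. It has at most $e_U/2$ sites, since all its degrees are at least 2 and each edge has exactly one site end. Thus $e_U\le c+N_{\rm test}+e_U/2$. The expected number of inspections is therefore at most $6\,\mathbb Ec$.

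Now fix all randomness except the mark of pair $i$. Suppose that $j$ ports of its real gate would be inspected if every answer there were "unmarked". The mark is found with probability $j/\Delta$. The expected number of inspections at this gate is at least $\sum_{l=0}^{j-1}(1-l/\Delta)\ge j/2$. Summing over $i$,
$$\mathbb E[\text{reads}]\le\frac2\Delta\cdot6\,\mathbb Ec\le\frac{12}\Delta\Big(a+\frac{2Q^2}n\Big).$$

By Lemma 5(b) and Markov's inequality, $q$ queries to $w$ cause at most $Q=12Bq\le n$ queries to $\Pi^{\pm1}$, except with probability $1/B$. Except with a further probability $1/B$, the number of reads is at most $(12B/\Delta)(a+288B^2q^2/n)$. For large $H$, this proves (b). ∎

### C.4. Amplification

A *round* applies Lemma 6 a total of $2H$ times, first to the message and then each time to the latest $\sigma$. Its output consists of all the strings $w$ and the last $\sigma$.

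Suppose this output receives at most $q$ queries, where $1\le q\le q_0$. By induction, the outermost $j$ simulators pass on at most $\max(q\Delta^{-j/2},q^2/n)$ reads, except with probability $2j/B$. Since $\Delta^H=n$, the round makes at most $q^2/n$ reads, except with probability $4H/B$.

Start from a message of length $n$ and apply $\lceil2\log_2H\rceil+1$ rounds, each to the entire output of the previous one. All lengths stay between $n$ and $n2^{O(H\log H)}\le n^2$. Each round squares the ratio of the budget to $n$, which starts at $q_0/n\le1/2$. The budget therefore falls below 1. Against $q_0$ queries, the stacked simulator makes no read, except with probability $O(H\log H)/B\le1/2$.

Now write $\beta=\beta_1\oplus\dots\oplus\beta_B$ with uniformly random shares. Repeat each share $n$ times, and encode the $B$ resulting messages independently as above.

**Decoding.** Take $n$ copies of the width-two branching program for parity, with a common source. The $i$-th copy uses the $i$-th repetition of every share, and has one arc from its odd final state to a common sink. Lemma 4 gives a circuit of size $O(nB)$ and fan-out at most 8 that decodes $n\beta$.

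Substitute the layer circuits by Lemma 3. Each share passes through $O(H\log H)$ layers, and each layer multiplies the fan-out by at most $8B$. The final size is thus at most $n2^{O(H\log^2H)}$. Decoding fails with probability at most $O(BH\log H)2^{-2B}\le2^{-B}$.

**Hiding.** Any $B-1$ shares are independent and uniform. If we draw each share when it is first read, $\beta$ is needed only when all $B$ simulators make a read.

Fix the shares. Given the transcript of simulator $i$, let $V_i$ be the largest conditional probability that it has made a read by the end, over all continuations that keep its total number of queries at most $q_0$. Initially $V_i\le1/2$. A query changes only one $V_i$ and does not increase its conditional mean, so $\prod_iV_i$ is a supermartingale. Given all transcripts, the simulators are independent. Hence all of them make a read with probability at most $2^{-B}$.

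Finally, give each variable term its own copy of its coordinate, and delete unused coordinates. A query to a copy is a query to the original. ∎

## D. Proof of Lemma 2

**Proof idea.** We nest Lemma 1 in a tree of depth $H$ and draw each circuit on a lattice adapted to its depth. Heavy dipoles along lattice edges force an optimal Lipschitz function to obey the constraints of the circuits.

### D.1. The Tree

A *gadget* is a copy of the encoding and circuit of Lemma 1. The root gadget has height $H$ and encodes $\beta$. For $h\ge2$, each coordinate of a gadget of height $h$ is encoded independently by a child of height $h-1$. The strings at height 1 form $\omega$. There are at most $M^{H-h}$ gadgets of height $h$, and at most $M^H$ in total.

Stack their simulators. Except with probability $M^H2^{-B}$, none of them reads its bit within its first $q_0$ queries. In that case, the total number of queries drops by a factor of at least $q_0$ from each height to the next. Starting from $q_0^H$ queries, the root receives at most $q_0$ and does not read $\beta$. This proves (c).

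Let $\beta_G$ be the bit of the gadget $G$. The root has sign $\eta_G=1$. A child $G'$ takes the sign of its term $\eta_{G'}\beta_{G'}f(a_{G'})$ in its parent's circuit. Gadgets of negative sign use the mirror circuit. These signs do not depend on the strings.

Except with probability $M^H2^{-B}$, every gadget decodes $\eta_Gn\beta_G$. Assume this from now on. Write $\mathrm{out}$ for the output vertex, and for $G$ of height $h$ put
$$R_G(f)=n^{h-1}\big(J_G(f)-\eta_Gn\beta_Gf(\mathrm{out})\big).$$
The maximum $c_G$ of $R_G$ over admissible $f$ is attained for every prescribed value of $f(\mathrm{out})\in[0,1]$. The absolute values of the coefficients of $R_G$ sum to at most $2Mn^{h-1}$.

### D.2. The Layout

Put
$$D=\lceil M^{1/d}\rceil,\qquad\rho=\frac1{4D},\qquad s=\frac\rho{32M}.$$
Each gadget occupies a cube with local coordinates $[0,D]^d$. Each child gets its own cell $\kappa+[0,1]^d$, $\kappa\in\mathbb Z^d$, and occupies $\kappa+[\frac12,\frac34]^d$. One unit of the child is thus $\rho$ units of the parent.

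Add a *ground* vertex $0$ to each circuit. Every vertex will be drawn as a *net*. We also need the following paths, called *connectors*:

- one for each arc of the circuit;
- one for $0\to a$ and one for $a\to0$, for each vertex $a\ne0$;
- for each child $G'$, one from $a_{G'}$ to the child's output and one from $0$ to the child's ground.

There are at most $4M$ nets and connectors. Give them distinct *offsets* from $\{j/(32M):1\le j\le4M\}\subset(0,\frac18]$.

The net $\Gamma_a$ with offset $\tau_a$ consists of the points of $[0,D]^d$ with at least $d-1$ coordinates of fractional part $\tau_a$. It is a connected union of lines that avoids the children's cubes. Different nets are disjoint because $2(d-1)>d$. The *base point* of $\Gamma_a$ is $p_a=(0,\tau_a,\dots,\tau_a)$.

A connector with offset $\tau$ from $\Gamma_a$ to $\Gamma_b$ starts at $(\tau,\tau_a,\dots,\tau_a)$. It moves coordinates $2,\dots,d$ to $\tau_b$, one at a time.

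A connector from $\Gamma_a$ to a net of the child in cell $\kappa$ starts at $\kappa+(\tau,\tau_a,\dots,\tau_a)$. Let $\tau'$ be the offset of the child's net. Relative to $\kappa$, the connector moves coordinates $2,\dots,d$ to $\frac12+\rho\tau'$, one at a time. A *final segment* then moves the first coordinate to $\frac12$. It ends at the base point of the child's net, and meets the child's cube only there, perpendicularly to a face.

Outside its final segment, a connector has a first coordinate of its own, and its other coordinates have equal fractional parts only at the two ends of that portion. Final segments lie on distinct parallel lines or in distinct cells, and they avoid the gadget's nets. Hence connectors are pairwise disjoint and meet nets only at their endpoints.

Scale the root cube to $[0,1]^d$. The nets and connectors at height $h$ are then unions of edges of the lattice $s_h\mathbb Z^d$, where $s_h=s\rho^{H-h}/D$. These lattices are nested, and the cubes at height $h-1$ have corners in $s_h\mathbb Z^d$. Call the endpoints of the edges in use *anchors*. Put
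$$v=\rho^2s_1/2\ge2^{-H^3/d-O(H^2\log^2H)} .$$
Distinct anchors are at least $s_1\ge v$ apart.

**Lemma 7.** *Let $x$ be the midpoint of an edge used at height $h$. Every anchor $y$ other than its two endpoints satisfies $|y-x|\ge s_h/2+v$.*

*Proof.* It suffices to show $|y-x|^2\ge s_h^2/4+\rho^2s_h^2$, since this is at least $(s_h/2+\rho^2s_h/2)^2$.

If $y\in s_h\mathbb Z^d$, then $|y-x|^2\ge5s_h^2/4$. Otherwise $y$ lies in the cube of a gadget of height $h-1$. If the edge misses that cube, then $|y-x|\ge s_h$, because disjoint lattice boxes are at least $s_h$ apart.

If the edge meets the cube, it does so perpendicularly at an endpoint $p$. Then $|y-x|^2\ge s_h^2/4+|y-p|^2$. Moreover $|y-p|\ge s_{h-1}=\rho s_h$. Indeed, $y$ is either another point of $s_{h-1}\mathbb Z^d$, or lies in a cube of height $h-2$, which is at least that far from the face containing $p$. ∎

### D.3. The Measures

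A *link* $\ell=(p,p')$ is a directed edge with a *slack* $\theta_\ell\in\{0,v\}$. Edges of nets, and of connectors to children, give links in both directions. Edges of the other connectors give links in the forward direction only. The first link of each connector $a\to0$ has slack $v$. All other links have slack 0.

Let $x_\ell$ be the point of the edge with $|x_\ell-p'|=|x_\ell-p|+\theta_\ell$. The Lipschitz bounds from $p$ and from $p'$ show that every 1-Lipschitz $F$ satisfies
$$F(x_\ell)-F(p)\le|x_\ell-p|-\big(F(p)-F(p')-\theta_\ell\big)_+ .\tag{2}$$

A gadget of height $h$ contributes the following to $\nu_\omega$:

- $\pm n^{h-1}(\delta_{p_a}-\delta_{p_0})$ for each constant term $\pm f(a)$;
- if $h=1$, also $\pm\omega_j(\delta_{p_a}-\delta_{p_0})$ for each variable term $\pm\omega_jf(a)$;
- $\Lambda_h(\delta_{x_\ell}-\delta_p)$ for each link $\ell=(p,p')$, where $\Lambda_h=7Mn^{h-1}$.

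Let $\zeta=\delta_{p_{\rm out}}-\delta_{p_0}$, with the base points of the root. Fix a root link $\ell_*=(p_*,p_*')$ of slack 0, and put
$$e=n^H\zeta-\frac{vn^H}{s_H}\big(\delta_{x_{\ell_*}}-\delta_{p_*}\big).$$

Let $Z$ consist of the anchors and the points $x_\ell$. Each gadget has $M^{O(1)}$ links. The quantity in (a) is therefore at most $\sum_hM^{H-h}n^{h-1}M^{O(1)}\le M^{H+O(1)}$, which proves (a).

### D.4. Computing the Transport Cost

Put
$$K=v\sum_Gc_G+\sum_{\ell=(p,p')}\Lambda_{h(\ell)}|x_\ell-p|,$$
where $h(\ell)$ is the height of the link. We show that, for $\xi\in\{0,n^H\}$,
$$\|\nu_\omega-\xi\zeta\|=K+v\,(n^H\beta-\xi)_+ .\tag{3}$$

For a 1-Lipschitz $F$ and a gadget $G$, write $F_G(a)=F(p_a)-F(p_0)$. By the definition of $R_G$,
$$\begin{aligned}\int F\,d(\nu_\omega-\xi\zeta)={}&\sum_GR_G(F_G)+(n^H\beta-\xi)F_{\rm root}(\mathrm{out})\\&+\sum_G\ \sum_{G'\text{ child of }G}n^{h(G)-1}\eta_{G'}\beta_{G'}\big(F_{G'}(\mathrm{out})-F_G(a_{G'})\big)\\&+\sum_{\ell=(p,p')}\Lambda_{h(\ell)}\big(F(x_\ell)-F(p)\big).\end{aligned}\tag{4}$$

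**Upper bound.** Let $V_G$ be the sum of $(F(p)-F(p')-\theta_\ell)_+$ over the links of $G$. Following simple directed paths of links gives three facts:

- $-V_G\le F_G(a)\le v+V_G$ for every vertex $a$;
- $F_G(a')\le F_G(a)+V_G$ whenever the circuit has a directed path from $a'$ to $a$;
- $|F_{G'}(\mathrm{out})-F_G(a_{G'})|\le2V_G$ for every child $G'$.

Let $vf(a)$ be the maximum of $F_G(a')$ over all $a'$ with a path to $a$, including $a$ itself, clipped to $[0,v]$. Then $f$ is admissible and $|F_G-vf|\le2V_G$. For $G$ of height $h$, it follows that
$$R_G(F_G)\le vc_G+4Mn^{h-1}V_G .$$

The children of $G$ contribute at most $2Mn^{h-1}V_G$ to the second line of (4). The root term is at most $v(n^H\beta-\xi)_++Mn^{H-1}V_{\rm root}$. By (2), the links of $G$ contribute at most their share of $K$ minus $7Mn^{h-1}V_G$. The total coefficient of each $V_G$ is nonpositive, which proves "$\le$" in (3).

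**Lower bound.** Choose $f_{\rm root}(\mathrm{out})\in\{0,1\}$ to maximize $(n^H\beta-\xi)f_{\rm root}(\mathrm{out})$. Going down the tree, choose admissible maximizers $f_G$ of $R_G$ with $f_{G'}(\mathrm{out})=f_G(a_{G'})$.

Define $g$ on the anchors as follows. It equals $vf_G(a)$ on the net $\Gamma_a$ of $G$, and 0 on ground nets. Inside a connector, it takes the value of the net at which the connector ends. Then $0\le g\le v$, and $g(p)-g(p')\le\theta_\ell$ on every link.

The function $F(x)=\min_{y\text{ anchor}}\big(g(y)+|x-y|\big)$ is 1-Lipschitz. It equals $g$ on the anchors, since they are at least $v$ apart.

For a link $\ell=(p,p')$ of height $h$, the minimum at $x_\ell$ is attained at $p$. The endpoint $p'$ is no better, because $g(p)\le g(p')+\theta_\ell$. Any other anchor $y$ is no better, because Lemma 7 gives
$$|y-x_\ell|\ge s_h/2+v-\theta_\ell/2=|x_\ell-p|+v .$$
Thus $F(x_\ell)-F(p)=|x_\ell-p|$ on every link, and the second line of (4) vanishes. This proves (3).

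The same $F$ also attains the norm $s_H/2$ of $\delta_{x_{\ell_*}}-\delta_{p_*}$. Therefore
$$\|\nu_\omega\|=K+vn^H\beta,\qquad\|\nu_\omega-e\|=K+\tfrac12vn^H,$$
which proves (b). ∎
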